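# Beyond the inverse degree: a phase-unwrapping Graphical Nadaraya Watson estimator for graphs with long edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study node regression on sparse latent position graphs whose kernels are not compactly supported. The Graphical Nadaraya Watson estimator has variance of order $1/D$, where $D$ is the expected degree. We show that, when all pairs of nodes may be joined, a barrier polynomial in $1/D$ persists for every estimator that takes a weighted average of messages from the neighbours of the target, however the messages are computed from the rest of the graph.

We then remove this barrier with a nonlinear message passing estimator. Whenever a stable polynomial of the population averaging operator roughly approximates a smoothing kernel, and degrees are comparable and large enough, it reproduces the classical Nadaraya Watson estimator with that kernel, without seeing any position.

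For uniform positions on the torus, any Gaussian scale mixture as kernel, and $\alpha$-Hölder functions with $\alpha\le1$, its risk is $O(h^{2\alpha}+1/(nh^d)+e^{-D^c})$. Here $c=c(d)>0$, and $h$ is any length scale that carries a fraction $D^{-c}$ of the edges. Neither $h$ nor the kernel needs to be known. On smooth small-world kernels this gives the classical minimax rate at polylogarithmic degree, where averaging has only a logarithmic rate.

## 1 Introduction

### 1.1 Nonparametric regression on latent position graphs

**The Nadaraya Watson estimator.** With $n$ observed covariates in dimension $d$ and an $\alpha$-Hölder regression function, local averaging at bandwidth $h$ has risk $O(h^{2\alpha}+1/(nh^d))$. The best bandwidth gives the minimax rate $n^{-2\alpha/(2\alpha+d)}$ [14].

**Its graphical version.** In a latent position model the covariates are hidden, and two nodes are joined with a probability that depends on their positions. Gjorgjevski [5] studied the average of the labels over the neighbours of a node, the Graphical Nadaraya Watson (GNW) estimator. He proved that its variance is of the order of the inverse degree, and introduced higher order versions based on paths. His bias bounds require a kernel with compact support or a finite second moment.

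**Long edges.** Standard models of social networks violate this requirement. In Kleinberg's small world [11] the edge probability decays like distance to the power $-d$, so each dyadic length scale carries a share of order $1/\log n$ of the edges. Degrees are also far smaller than the number $nh^d$ of labels that should be pooled. We ask whether message passing can still attain the classical accuracy.

**Earlier work.** Gjorgjevski, Keriven, Barthelmé and De Castro [6] treat compactly supported kernels. They improve on GNW by estimating latent distances first, for kernels equal to one at the origin.

Abraham, Chechik, Kempe and Slivkins [1] reconstruct small-world metrics from common neighbours or from paths of bounded length. Where their results apply, they can be combined with local averaging to obtain classical rates. They rely on short cycles, which our graphs need not have. Without short cycles, weak recovery is known for block models with polynomially many communities [3].

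Laha, Liu and Austern [12] prove an advantage for attention on geometric graphs with Erdős–Rényi contamination, when noisy covariates are observed. Median aggregation has been proposed as a defence against corrupted edges [4]. We know of no earlier result giving the classical nonparametric rate on locally tree-like graphs of polylogarithmic degree with long edges.

### 1.2 Framework

Let $(\mathcal X,\mu)$ be a probability space and $k:\mathcal X^2\to[0,1]$ a symmetric kernel, which may depend on $n$. The positions $X_1,\dots,X_n$ and $X=X_{n+1}$ are i.i.d. with law $\mu$. Given the positions, the edge indicators $a_{uv}$ are independent with means $k(X_u,X_v)$.

We observe the graph and the labels $Y_v=f(X_v)+\epsilon_v$ for $v\le n$. The noise is i.i.d. and independent of the rest. We normalize so that $|f|\le1$ and $Ee^{t\epsilon_v}\le e^{t^2/2}$ for all $t$. We write $\hat f(x)$ for a prediction at node $n+1$ when $X=x$. A function is $(\alpha,L)$-Hölder, with $0<\alpha\le1$, if $|f(x)-f(z)|\le L|x-z|^\alpha$.

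**Expected local degrees.** As in [5], put
$$c_n(x)=\int k(x,z)\,d\mu(z),\qquad d_n(x)=nc_n(x),\qquad T(x,z)=\frac{k(x,z)}{c_n(x)},$$
and let $D=\sup_x d_n(x)$. We identify a kernel $M$ with its integral operator with respect to $\mu$, and set
$$\|M\|=\sup_x\int|M(x,z)|\,d\mu(z),\qquad \|\lambda I+M\|=|\lambda|+\|M\|.$$
This norm is submultiplicative. A bound on $|M|$ means a pointwise bound on the kernel.

### 1.3 The estimator

Let $P_j$ be the Chebyshev polynomials of the second kind: $P_{-1}=0$, $P_0=1$ and $P_j=2tP_{j-1}-P_{j-2}$. The parameters of the estimator are an integer $m$, positive numbers $\Gamma,\eta,r$, and a real polynomial
$$w(t)=t\sum_{j=0}^{\ell}w_jP_j(t).$$
Let $C_1\ge1$ be an absolute constant fixed in Section 4. Let $J\ge0$ be the least integer with $2^J\Gamma^{C_1}r\ge1$, and put
$$\tau_j=2^{J-j}\Gamma^{C_1}r,\qquad \delta_j=\eta^{-1/4}\tau_j .$$

**Hops.** Cut $\{1,\dots,n\}$ into consecutive blocks. The first block $V_0$ supplies the degree estimates $\hat c(u)=|V_0|^{-1}\sum_{v\in V_0}a_{uv}$. A *hop* takes the next unused block $V$ and computes, at every later node $u$,
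$$(\hat T\phi)(u)=\frac1{|V|\,\hat c(u)}\sum_{v\in V}a_{uv}\phi(v),$$
with value $0$ if $\hat c(u)=0$.

**Filters.** The filter $\hat w$ uses $\ell+1$ hops, each with a new block:
$$\phi_{-1}=0,\quad \phi_0=\hat T\phi,\quad \phi_j=2\hat T\phi_{j-1}-\phi_{j-2},\qquad \hat w\phi=\sum_{j=0}^\ell w_j\phi_j .$$
We write $\hat w^m$ for $m$ successive filters.

**Rounds.** Start from $g_0=0$. For $j=0,\dots,J$ compute
$$Z=e^{\mathrm i g_j/\delta_j}\big(\delta_j+\mathrm i(Y-g_j)\big),\qquad g_{j+1}=g_j+\operatorname{Im}\big(e^{-\mathrm i g_j/\delta_j}\,\hat w^mZ\big).\tag{1}$$
The prediction $\hat f$ is $g_{J+1}(n+1)$, truncated to $[-1,1]$.

A round reads labels only in its first block. All blocks have $\lfloor n/\Gamma^4\rfloor$ nodes, except the first block $V_*$ of the last round, whose size makes the total equal to $n$.

### 1.4 Strategy

The error that random edges cause in a linear filter is proportional to the amplitude of the signal. A constant amplitude therefore costs a power of $1/D$.

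We wrap the signal around a small circle. The variable $Z$ in (1) is a noisy version of $\delta_je^{\mathrm if/\delta_j}$, which varies locally like $f$ but has amplitude $\delta_j$. Filtering it determines $f$ modulo $2\pi\delta_j$, and the previous estimate $g_j$ resolves the ambiguity. Each round halves the error bound, until the classical bias and variance are reached.

Refining a phase at geometrically increasing frequencies is the idea of Kitaev's phase estimation [10]. Chebyshev filters on graphs come from [8], and sampling new nodes in each layer appears in [2].

**Outline.** Section 2 proves the barrier for averaging and analyses the linear filter. Section 3 analyses one round. Section 4 contains the main results.

## 2 Bounding the variance

### 2.1 Lower bounds

Let $N$ be the set of neighbours of node $n+1$. Call an estimator *additive* if it equals
$$\frac{y(N)}{z(N)},\qquad y(N)=y_0+\sum_{i\in N}y_i,\quad z(N)=z_0+\sum_{i\in N}z_i,$$
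with value $0$ when $z(N)=0$. Here $y_i\in\mathbb R$ and $z_i\ge0$ are arbitrary functions of the positions, labels and mutual edges of the first $n$ nodes. They may even depend on $f$.

This class contains the GNW estimators of every order, GNW applied to labels preprocessed on the first $n$ nodes, and the linear filter $\hat w^mY$.

**Theorem 2.1.** *Suppose that $D\ge1$ and $\kappa D/n\le k\le1/2$ for some $\kappa>0$. Suppose that $\mu(f\ge A)\ge1/4$ and $\mu(f\le-A)\ge1/4$ for some $A>0$. Then every additive estimator satisfies*
$$E(\hat f(X)-f(X))^2\ge c\,A^2\kappa/D^2,$$
*where $c>0$ is absolute.*

*Proof.* Rescale so that $A=1$, and note that $\kappa\le1$. Let $e(x,N)$ be the absolute error at position $x$ with neighbourhood $N$. Put $\mathcal R=Ee(X,N)^2$, $k_i=k(X,X_i)$ and $t=1/(512D)$. We may assume $\mathcal R\le t^2/64$.

Let $(X',N')$ be an independent copy of $(X,N)$ given the first $n$ nodes. Let $\mathcal E$ be the event that all of the following hold.

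- One of $f(X),f(X')$ is at least $1$ and the other is at most $-1$.
- The numbers $|N|$, $|N'|$, $\sum_ik(X,X_i)$ and $\sum_ik(X',X_i)$ are at most $128D$.
- Both errors are at most $t$.
- $z(N)\le z':=z(N')$.

Markov's inequality and symmetry give $P(\mathcal E)\ge\frac12(\frac18-\frac1{32}-\frac1{32})=\frac1{32}$.

Put $\lambda(\cdot)=y(\cdot)-f(X)z(\cdot)$ and $\lambda_i=y_i-f(X)z_i$. On $\mathcal E$ both denominators are positive, $|\lambda(N)|\le tz'$ and $|\lambda(N')|\ge(2-t)z'$. Hence $\sum_{i\in N\triangle N'}|\lambda_i|\ge z'$.

For $i\in N\triangle N'$ let $N^i=N\triangle\{i\}$. Then $z(N^i)\le2z'$. If $z(N^i)=0$ then $e(X,N^i)\ge1$, and otherwise $e(X,N^i)\ge(|\lambda_i|-tz')/(2z')$. Since $|N\triangle N'|\le256D$, these errors sum to at least $1/4$. By Cauchy–Schwarz, on $\mathcal E$,
$$\sum_{i\in N\triangle N'}e(X,N^i)^2\ge\frac1{4096D}.\tag{2}$$

We now bound the expectation of this sum on $\mathcal E$. Given $X$ and the first $n$ nodes, deleting $i$ from $N$ multiplies its probability by $(1-k_i)/k_i$. So the terms with $i\in N$ contribute at most
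$$E\Big[e(X,N)^2\sum_i2k_i\;;\ \sum_ik_i\le128D\Big]\le256D\,\mathcal R .$$
Given $X$, $N$ and the first $n$ nodes, we have $i\in N'$ with probability $c_n(X_i)\le k_i/\kappa$. So the terms with $i\notin N$ contribute at most
$$\kappa^{-1}E\big[\,|N|\,e(X,N)^2\,;\ |N|\le128D+1\big]\le129D\,\mathcal R/\kappa .$$
Comparison with (2) finishes the proof. □

### 2.2 The decoupling argument

**Filter assumptions.** Let $C_0\ge8$ be a sufficiently large absolute constant. We assume $\Gamma\ge4$, $m\ge2$ and $\eta\le\Gamma^{-C_0}$. We also assume that there are a real kernel $K$ and a number $H$, with $4^{-m}\le H/n\le\eta$, such that:

- **(F1)** $\inf d_n\ge\eta^{-2}$, $\ D\le\Gamma\inf d_n$ and $\log D\le\Gamma$.
- **(F2)** The numbers $m$, $\ell+1$, $\sum_j|w_j|$, $\max_{j\le\ell}\|P_j(T)\|$ and $\max_{s\le m}\|w(T)^s\|$ are at most $\Gamma$.
- **(F3)** $w(T)=S+R$ for kernels with $|S|\le H$ and $\|R\|\le1/8$.
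- **(F4)** $|K|\le H$, $\ \int K(x,z)\,d\mu(z)=1$ for all $x$, and $\|w(T)^m-K\|\le\eta$.
- **(F5)** $r\ge b+\nu$, where $\nu^2=H/n$ and $b^2=\sup_x\int|K(x,z)|\,(f(z)-f(x))^2d\mu(z)$.

The kernel $K$ is the smoother we wish to imitate. The accuracy $\eta$ in (F4) may be far coarser than the statistical error $r$.

These assumptions give $2^{-m}\le\nu\le\sqrt\eta$ and $J+1\le\Gamma$. There are thus at most $\Gamma^3$ small blocks, and $|V_*|\ge(1-1/\Gamma)n$.

We write $A\preceq B$ if $A\le\Gamma^CB$ for an absolute constant $C$ that does not depend on $C_0$ or $C_1$. A quantity $\preceq\eta^{1/4}$ can be made smaller than any fixed negative power of $\Gamma$ by the choice of $C_0$. We put $p=\Gamma^5$.

**Guards.** Until Section 4 we analyse a *guarded* estimator. In it, $\hat c$ is projected on $[(1-\Gamma^6\eta)c_n,(1+\Gamma^6\eta)c_n]$, and each $g_j$ with $j\le J$ is projected on $[f-\tau_j,f+\tau_j]$. We will show that the guards rarely act.

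**Signals.** For $v<u$ write $a_{uv}=I(U_{uv}\le k(X_u,X_v))$, with independent uniform variables $U_{uv}$. The variables $\omega_u=(X_u,\epsilon_u,(U_{uv})_{v\le n})$ are i.i.d.

Anything computed at a node $u$ has the form $\phi(\omega_u)$, where the function $\phi$ is determined by the blocks already used. We call $\phi$ a *signal*. The next block is an i.i.d. sample independent of $\phi$.

Condition on $V_0$, and regard $(U_{uv})_{v\in V_0}$ as part of the position of $u$. Then $\hat c$ is a function of the position. Let $T_1(x,z)=k(x,z)/\hat c(x)$.

**Lemma 2.2.** *The operator $T_1$ satisfies (F2) with $2\Gamma$ in place of $\Gamma$, and (F3) with $\|R\|\le1/4$. Moreover $\|w(T_1)^m-K\|\preceq\eta$. For every kernel $M$ and polynomial $Q$,*
$$\sup|MQ(T_1)|\le2\Gamma\,\|Q(T_1)\|\sup|M|.\tag{3}$$

*Proof.* We have $\|T_1-T\|\preceq\eta$ and
$$P_j(T_1)-P_j(T)=2\sum_{i=1}^jP_{j-i}(T)(T_1-T)P_{i-1}(T_1).$$
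By induction $\|P_j(T_1)\|\le2\Gamma$, and the difference has norm $\preceq\eta$. Hence $\|w(T_1)-w(T)\|\preceq\eta$. The same induction, with the identity $A^s-B^s=\sum_{i=1}^sB^{s-i}(A-B)A^{i-1}$, treats the powers of $w$.

The kernel of $Q(T_1)-Q(0)I$ becomes symmetric after multiplication by $\hat c(x)$. Since $\sup\hat c\le2\Gamma\inf\hat c$, its absolute column integrals are at most $2\Gamma$ times its norm. This gives (3). □

Until the end of Section 3 we write $T$ for $T_1$. For a signal $\phi$, let $\bar\phi(x)$ be its average over all coordinates of $\omega$ except the position. Kernels act on signals by $M\phi=M\bar\phi$. Define
$$\|\phi\|_*=\sup_x\big(E|\phi(x,\cdot)|^p\big)^{1/p},$$
where the expectation covers those coordinates and the blocks after $V_0$. By the inequalities of Minkowski and Jensen, $\|(\lambda I+M)\phi\|_*\le\|\lambda I+M\|\,\|\phi\|_*$.

**Lemma 2.3.** *Let $V$ be a new block and $\phi$ a signal determined by the past. Let $\beta_v$, $v\in V$, be i.i.d. weights, each a function of $X_v$ and of an independent auxiliary variable. Suppose that $|\beta_v|\preceq\beta$ and $|V|E|\beta_v|\preceq A$, where $\nu^2\le\beta\le A\le1$. Let $\Sigma=\sum_v\beta_v\phi(\omega_v)$ and $s^2=|V|\,E[|\beta_v\phi(\omega_v)|^2\mid\text{past}]$. Then*
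$$\big\|\Sigma-E[\Sigma\mid\text{past}]\big\|_{L^p}\preceq\|s\|_{L^p}+\beta\|\phi\|_*\preceq\sqrt{A\beta}\,\|\phi\|_* .$$

*Proof.* Rosenthal's inequality [9] states that independent centred variables satisfy, for $p\ge2$,
$$\Big\|\sum\zeta_v\Big\|_{L^p}\le Cp\Big[\Big(\sum E|\zeta_v|^2\Big)^{1/2}+\Big(\sum E|\zeta_v|^p\Big)^{1/p}\Big].$$
Apply it given the past, then take $L^p$ norms. The second term is $\preceq(A\beta^{p-1})^{1/p}\|\phi\|_*\le4\beta\|\phi\|_*$, because $\beta\ge4^{-\Gamma}$. Minkowski's inequality gives $\|s^2\|_{L^{p/2}}\le|V|E\beta_v^2\,\|\phi\|_*^2\preceq A\beta\|\phi\|_*^2$. □

### 2.3 Upper bounds

For a kernel $M$ and a block $V$ write
$$M_VZ(x)=\frac1{|V|}\sum_{v\in V}M(x,X_v)Z(\omega_v).$$
The next lemma says that the graph filter imitates $K_V$ with relative error about $\sqrt\eta$. On pure noise the error gains a further factor $\nu$.

**Lemma 2.4.** *Let $V$ be the first block used by $\hat w^m$. For every signal $Z$ determined before $V$,*
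$$\|\hat w^mZ-K_VZ\|_*\preceq\sqrt\eta\,\|Z\|_* .$$
*If $\bar Z=0$, the left side is $\preceq\nu\sqrt\eta\,\|Z\|_*$.*

*Proof.* Write $w$ for $w(T)$.

*One hop.* Let $\xi=\hat T\phi-T\phi$ be the error of a hop through a block $V'$. Its weights are $\preceq\eta$ by (F1), so Lemma 2.3 gives $\|\xi\|_*\preceq\sqrt\eta\,\|\phi\|_*$.

For a kernel $M$ we have $M\xi=(MT)_{V'}\phi-MT\phi$. If $\|M\|\preceq1$ and $|M|\preceq H$, then (3) and Lemma 2.3 give $\|M\xi\|_*\preceq\nu\|\phi\|_*$.

For $0\le s\le m$, telescoping gives
$$w^s=R^s+S_s,\qquad S_s=\sum_{j<s}R^jS\,w^{s-1-j}.\tag{4}$$
Here $\|S_s\|\preceq1$ by (F2), and $|S_s|\preceq H$ by (3). So for every polynomial $Q$ with $\|Q(T)\|\preceq1$,
$$\|w^sQ(T)\xi\|_*\preceq(4^{-s}\sqrt\eta+\nu)\|\phi\|_* .\tag{5}$$

*One filter.* In the computation of $\hat w\phi$, put $\xi_0=\phi_0-T\phi$ and $\xi_j=2(\hat T\phi_{j-1}-T\phi_{j-1})$. The recursion gives
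$$\phi_j=P_j(T)\phi_0+\sum_{i=1}^jP_{j-i}(T)\xi_i .$$
By induction, $\|\phi_j\|_*\le4\Gamma\|\phi_0\|_*\preceq\|\phi\|_*$. With $Q_i=\sum_{j\ge i}w_jP_{j-i}$ we get
$$\hat w\phi=w\phi+\zeta,\qquad\zeta=\sum_{i=0}^\ell Q_i(T)\xi_i .$$
By (5), there is a fixed power $\Lambda$ of $\Gamma$ such that
$$\|w^s\zeta\|_*\le\Lambda(4^{-s}\sqrt\eta+\nu)\|\phi\|_* .\tag{6}$$

*All the filters.* Assume $\|Z\|_*=1$. Put $Z_j=\hat w^jZ$, and let $\zeta_j$ be the error of the $j$th filter. Then
$$Z_j=w^jZ+\sum_{i=1}^jw^{j-i}\zeta_i .\tag{7}$$
From now on $\phi_0$ and $\xi_i$ refer to the first filter. Let $W=w^m$. Since $m\ge2$ and $w$ has no constant term, $w^{m-1}Q_0(T)$ is an integral operator. Therefore
$$w^mZ+w^{m-1}Q_0(T)\xi_0=w^{m-1}Q_0(T)\hat TZ=W_VZ,$$
and
$$Z_m-W_VZ=\sum_{i=1}^\ell w^{m-1}Q_i(T)\xi_i+\sum_{i=2}^mw^{m-i}\zeta_i .\tag{8}$$
By (6), (7) and induction, $\|Z_j\|_*\le4\Gamma$. So (8) has norm $\preceq\sqrt\eta$.

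Suppose now that $\bar Z=0$, so that $TZ=0$ and $wZ=0$. We claim that $\|Z_j\|_*\le8\Lambda(2^{-j}\sqrt\eta+\nu)$ for $j\ge1$. The term $i=1$ in (7) is at most half of this bound. By induction, the other terms total at most
$$8\Lambda^2\sum_{i=2}^j(4^{i-j}\sqrt\eta+\nu)(2^{1-i}\sqrt\eta+\nu)\le32m\Lambda^2\sqrt\eta\,(2^{-j}\sqrt\eta+\nu).$$
This proves the claim. At $j=m$ it also shows that the second sum in (8) is $\preceq\nu\sqrt\eta$, because $2^{-m}\le\nu$.

The hops in the first sum of (8) have inputs of norm $\preceq\|\phi_0\|_*=\|\xi_0\|_*\preceq\sqrt\eta$. By (5), that sum is also $\preceq\nu\sqrt\eta$.

*From $W$ to $K$.* We have $|T|\le n$, so $|w|\preceq n$ by (3). Then (3) and (4) give
$$|W|\le|R^{m-1}w|+|S_{m-1}w|\preceq4^{-m}n+H\preceq H .$$
Apply Lemma 2.3 to $(W-K)_VZ$, with $A=\eta$ and $\beta=\nu^2$. The fluctuation is $\preceq\nu\sqrt\eta$. The conditional mean $(W-K)Z$ has norm $\preceq\eta$, and it vanishes if $\bar Z=0$. □

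## 3 Controlling the bias at a point

We now bound the error introduced by the nonlinearity. For a block $V$ put
$$\Xi_V(x)=\frac1{|V|}\sum_{v\in V}K(x,X_v)\,(Y_v-f(x)).$$
The classical estimator $K_VY/K_V1$ has error $\Xi_V/K_V1$. The mean of $\Xi_V$ is $Kf-f$, which is at most $\|K\|^{1/2}b$ in absolute value. So Lemma 2.3 gives
$$\|\Xi_V\|_*\preceq r,\qquad\|K_V1-1\|_*\preceq\nu .\tag{9}$$

**Lemma 3.1.** *Let $V$ be the first block of round $j$. Before its guard is applied, $g_{j+1}$ satisfies*
$$\|g_{j+1}-f-\Xi_V\|_*\preceq\eta^{1/4}\tau_j .$$

*Proof.* Drop the index $j$. We have $|g-f|\le\tau$ everywhere, and $b+\nu\le\tau\le\delta$.

Split $Z=Z'+Z''$, where $Z''=\mathrm ie^{\mathrm ig/\delta}\epsilon$. Then $|Z'|\le2\delta$ and $\|Z''\|_*\preceq1$. The value of $g$ at a node does not depend on the noise at that node, so $\overline{Z''}=0$. Lemma 2.4 allows us to replace $\hat w^mZ$ by $K_VZ$ in (1), at a cost $\preceq\sqrt\eta\,(\delta+\nu)\preceq\eta^{1/4}\tau$.

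Fix the past and a point $\omega$ with position $x$. Write $g=g(\omega)$, $g_v=g(\omega_v)$ and $\theta_v=(g_v-g)/\delta$. Then
$$\operatorname{Im}\big(e^{-\mathrm ig/\delta}Z(\omega_v)\big)=\delta\sin\theta_v+(Y_v-g_v)\cos\theta_v=Y_v-g+\rho_v,$$
where
$$\rho_v=\rho_v'+\epsilon_v(\cos\theta_v-1),\qquad\rho'_v=\delta(\sin\theta_v-\theta_v)+(f(X_v)-g_v)(\cos\theta_v-1).$$
After the replacement, the update therefore equals
$$f(x)+\Xi_V(x)+(f(x)-g)(K_V1-1)+K_V\rho .$$
The third term is $\preceq\nu\tau$ by (9).

For the last term, we have $|\rho_v'|\le\min(\delta\theta_v^2,\,3\delta|\theta_v|)$ and $|\cos\theta_v-1|\le\min(2,|\theta_v|)$. Also $\delta|\theta_v|\le|f(X_v)-f(x)|+2\tau$, whence
$$E\big[\,|K(x,X_v)|\,\delta^2\theta_v^2\,\big]\preceq\tau^2 .$$
So the conditional mean of $K_V\rho$ is $\preceq\tau^2/\delta=\eta^{1/4}\tau$ in absolute value.

In Lemma 2.3 we have $\beta=\nu^2$, $\ s^2\preceq\nu^2(\tau^2+\tau^2/\delta^2)$ and $\|\rho\|_*\preceq1+\tau$. The fluctuation of $K_V\rho$ is thus
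$$\preceq\nu\tau+\nu\eta^{1/4}+\nu^2(1+\tau)\preceq\eta^{1/4}\tau,$$
because $\nu\le\min(\tau,\sqrt\eta)$. □

## 4 Risk convergence

### 4.1 Main results

We return to the original positions and the original operator $T$. Let
$$\hat f_{NW}(x)=\frac{\sum_{v\in V_*}K(x,X_v)Y_v}{\sum_{v\in V_*}K(x,X_v)},$$
truncated to $[-1,1]$, and equal to $0$ if the denominator vanishes. This estimator knows the positions, and it uses all but a fraction $1/\Gamma$ of the labels.

**Theorem 4.1.** *Suppose that the **Filter assumptions** hold. Then for every $x$,*
$$E\big(\hat f(x)-\hat f_{NW}(x)\big)^2\le\eta^{1/4}r^2,$$
$$\Big(E\big(\hat f(x)-f(x)\big)^2\Big)^{1/2}\le|Kf(x)-f(x)|+\Big(\frac7n\int K(x,z)^2d\mu(z)\Big)^{1/2}+\eta^{1/8}r .$$

*Proof.* We first remove the guards. Fix the position of a node. By Chernoff's inequality and (F1), its degree guard acts with probability at most $2e^{-\Gamma^8/6}\le e^{-p}$. The guard on $g_0$ never acts, since $\tau_0\ge1$.

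For $j<J$, Lemma 3.1 and (9) give, for an absolute $C$,
$$\|g_{j+1}-f\|_*\le\Gamma^C(\eta^{1/4}\tau_j+r).$$
Take $C_1=C+2$ and then $C_0$ large. The right side is then at most $\tau_j/8\le\tau_{j+1}/e$. By Markov's inequality, each guard at this node acts with probability at most $e^{-p}$.

The prediction depends only on nodes reached from $n+1$ by paths through successively earlier blocks. The expected number of such paths is at most $(1+D)^{\Gamma^3+1}\le e^{2\Gamma^4}$. The guards at the endpoint $u$ of a path depend only on $\omega_u$ and on earlier blocks. Given $X_u$, they are independent of the presence of the path.

Hence the guarded and unguarded predictions differ with probability at most $\Gamma e^{2\Gamma^4-p}\le e^{-\Gamma^4}$. This is at most $\eta^2r^2$, because $\eta\ge4^{-\Gamma}$ and $r\ge2^{-\Gamma}$.

For the guarded estimator, Lemma 3.1 gives
$$\|g_{J+1}-f-\Xi_{V_*}\|_*\preceq\Gamma^{C_1}\eta^{1/4}r .$$
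By (9), outside an event of probability $2e^{-p}$, the untruncated classical estimator differs from $f+\Xi_{V_*}$ by $\preceq\nu r$. Truncation is a contraction, so the first claim follows for $C_0$ large. For the second claim, use also
$$E\,\Xi_{V_*}(x)^2\le(Kf(x)-f(x))^2+\frac5{|V_*|}\int K(x,z)^2d\mu(z)$$
and $|V_*|\ge3n/4$. □

The first application is to convolution kernels with a general density, the setting of [5]. Any positive moment of the kernel now suffices, and the sparsity factor disappears from the variance term.

**Corollary 4.2.** *Let $\mu$ have a bounded density on $\mathbb R^d$, and let $k(x,z)=\rho K_0((x-z)/h)$ with $0<\rho,h\le1$. Suppose that $0\le K_0\le1$ and $\int|y|^\beta K_0(y)\,dy<\infty$ for some $\beta>0$. Suppose also that $c_n(x)\ge c_0\rho h^d$ on the support of $\mu$. Then, with suitable parameters, for every $(\alpha,L)$-Hölder $f$ and every $x$ in the support,*
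$$E(\hat f(x)-f(x))^2\le C\Big(h^{2\alpha}\log^Cn+\frac1{nh^d}+e^{-D^c}\Big).$$
*The constants $c,C>0$ do not depend on $n,\rho,h,f$ or $x$.*

*Proof.* We may assume that $D$ is large. Take $w(t)=t$, $\ S=T$, $\ R=0$, and, for small $c$,
$$\Gamma=m=\lceil\min(D^c,\log n)\rceil,\qquad\eta=\Gamma^{-C_0},\qquad H=2h^{-d}/c_0+n4^{-m}.$$
All expected degrees are comparable to $n\rho h^d\le nh^d$. Hence (F1)–(F3) hold and $H/n\le\eta$.

Let $T_0(x,\cdot)$ be $T(x,\cdot)$ conditioned on $|z-x|\le th$. Markov's inequality gives $\|T-T_0\|\le Ct^{-\beta}$. With $t=(Cm/\eta)^{1/\beta}$, the kernel $K=T_0^m$ satisfies (F4). It is nonnegative and has range at most $mth$. Thus $|Kf-f|\le b\le L(mth)^\alpha$ and $\int K^2d\mu\le H$. Apply Theorem 4.1 with $r=L(mth)^\alpha+\nu$. □

In the second application, almost all edges may be long.

**Kernel assumptions.** Let $\mu$ be uniform on the torus $\mathbb R^d/\mathbb Z^d$. Let $G_s$ be the wrapped Gaussian density with covariance $s^2I$, and let $G_\infty=1$. We assume
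$$k(x,z)=\frac Dn\int G_s(x-z)\,d\Pi(s)\le1,$$
where $\Pi$ is any probability measure on $(0,\infty]$. Both $D$ and $\Pi$ may depend on $n$. One should think of $\Pi$ as the distribution of the length scale of an edge.

**Theorem 4.3.** *For each $d$ there are $c>0$ and an estimator, depending only on $d$, with the following property. Suppose that the **Kernel assumptions** hold and that $f$ is $(\alpha,L)$-Hölder. Let $0<h_-\le h_+\le1$ satisfy*
$$\Pi([h_-,h_+])\ge D^{-c}.$$
*Then, with $C=C(d,\alpha,L)$,*
$$E\big(\hat f(X)-f(X)\big)^2\le C\Big(h_+^{2\alpha}+\frac1{nh_-^d}+e^{-D^c}\Big).$$
*The estimator is (1), with parameters selected by validation from a list of polynomial size.*

*Proof.* We may assume that $D$ exceeds any fixed constant. Since $k(x,x)\le1$, we have $\Pi((0,s])\le Cns^d/D$. After increasing $h_-$ if necessary, we may therefore assume
$$\Pi([h_-,h_+])\ge D^{-c}/2,\qquad nh_-^d\ge D^{1-c}/C .\tag{10}$$

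*The smoother.* The operator $T$ multiplies the Fourier coefficient at $\xi\ne0$ by $\Phi(|\xi|)$, where
$$\Phi(t)=\int e^{-2\pi^2s^2t^2}\,d\Pi(s).$$
This function is decreasing. Put $M=\lfloor D^{2c}\rfloor$. Since $e^{-2\pi^2/36}-e^{-2\pi^2}>1/2$, (10) gives
$$\Phi(1/(6h_+))-\Phi(1/h_-)\ge D^{-c}/4\ge2/M .$$
So there is an integer $\lambda\ge1$ for which $[\lambda/M,(\lambda+1)/M]$ lies between these two values of $\Phi$.

Fix a smooth nondecreasing $\chi_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$\chi(t)=\chi_0(Mt-\lambda),\quad m=M,\quad S=\chi(T),\quad K=\chi(T)^m,\quad H=(3/h_-)^d+n4^{-M}.$$
The multipliers of $S$ and $K$ lie in $[0,1]$. They equal $1$ for $|\xi|\le1/(6h_+)$ and $0$ for $|\xi|\ge1/h_-$. Hence $|S|\le H$, $|K|\le H$, $\int K\,d\mu=1$ and $\int K^2d\mu\le H$. Comparing multipliers,
$$\|Kf-f\|_{L^2}^2\le6\|f-G_{h_+}*f\|_{L^2}^2\le Ch_+^{2\alpha}.$$
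Lemma 5.1 below, applied to the powers of $\chi$, gives $\|S^s\|\le CM^{2d+6}$ for $s\le m$. Together with $|y|^{2\alpha}\le h_+^{2\alpha}(1+|y|^2/h_+^2)$, it also gives $b^2\le CM^{2d+6}h_+^{2\alpha}$.

*The filter.* Expand $\chi(t)/t=\sum_jw_jP_j(t)$ on $[-1,1]$, and define $w$ by truncating at $\ell=M^2$. The $w_j$ are the sine coefficients of the smooth function $\sin\vartheta\,\chi(\cos\vartheta)/\cos\vartheta$. Integration by parts gives $|w_j|\le C_AM(M/(j+1))^A$ for every integer $A\ge0$.

By Markov's inequality for polynomials and Lemma 5.1, $\|P_j(T)\|\le C(j+1)^{2d+7}$. Summing over $j>M^2$, we find $\|w(T)-S\|\le C_AM^{-A}$ for every $A$. By telescoping, the same holds for $\|w(T)^s-S^s\|$ when $s\le m$.

Take $\Gamma=M^{4d+15}$ and $\eta=\Gamma^{-C_0}$. Choose $c$ so small that $\eta^{-2}\le\sqrt D$. Then (10) gives $H/n\le\eta$, and (F1)–(F4) hold. Let $r$ be a power of two between $b+\nu$ and $2(b+\nu)$. Since $\eta^{1/8}\le1/\Gamma$, we have $\eta^{1/8}r\le C(h_+^\alpha+\nu)$. Integrating Theorem 4.1 over $x$ bounds the risk by $C(h_+^{2\alpha}+H/n)$, which is of the claimed order.

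*Selection.* Only the triple $(M,\lambda,r)$ depends on the model. Consider all integers $\lambda\le M\le n$ and all powers of two $r\in[1/n,4n]$ for which the blocks can be formed, together with the zero estimator. Train these candidates on the first half of the nodes and validate on the second half.

Halving the sample changes only the constants above. By Lemma 5.2, selection costs a factor $4$ and an additive term $C(\log n)/n$. That term is absorbed, because $h_+^{2\alpha}+1/(nh_-^d)\ge n^{-2\alpha/(2\alpha+d)}$. □

**Corollary 4.4 (small worlds).** *Put $h_*=n^{-1/(2\alpha+d)}$. Let $D\ge1$ and $(D/n)^{1/d}\le s_0\le h_*$. In the **Kernel assumptions**, let $d\Pi(s)$ be proportional to $ds/s$ on $[s_0,1]$, so that*
$$k(x,z)\asymp\frac D{n\log n}\,(s_0+|x-z|)^{-d}.$$
*For large $n$, the estimator of Theorem 4.3 has risk at most*
$$C\big(n^{-2\alpha/(2\alpha+d)}+e^{-D^{c/2}}\big)$$
*on the $(\alpha,L)$-Hölder class. There is a fixed smooth function in that class on which every additive estimator has risk at least $c'/(D^2\log n)$.*

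*Proof.* We have $\Pi([h_*,2h_*])\ge\log2/\log n$. If $D^c\ge2\log n$, apply Theorem 4.3 to this interval.

Otherwise we may assume that $D$ is large, and use $[h_*,\sqrt{h_*}]$, whose mass is at least $1/6$. In this case the bias term satisfies $h_*^\alpha\le Ce^{-D^{c/2}}$.

For the lower bound, $k\le1/2$ for large $n$. Apply Theorem 2.1 with $\kappa\asymp1/\log n$ to a small multiple of $\cos(2\pi x_1)$. □

### 4.2 Discussion

**Remark 1 (Optimality).** Given the positions, the graph carries no information about $f$. The classical lower bound $n^{-2\alpha/(2\alpha+d)}$ for Gaussian noise [7, 14] therefore applies. So Corollary 4.4 is minimax optimal, with no logarithmic loss, once $D$ exceeds a fixed power of $\log n$.

Some exponential term in $D$ is also necessary. On the torus, with $k\le1/2$, the sum $\sum_ik(x,X_i)$ is at most $8D$ on a set of measure $7/8$. There the target is isolated with probability at least $e^{-16D}$. For $f$ as in Theorem 2.1, every estimator thus has risk at least $A^2e^{-16D}/8$.

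**Remark 2 (Contamination).** Let $\Pi$ give mass $\gamma$ to $h$ and mass $1-\gamma$ to $\infty$. The graph is then a geometric graph buried in an Erdős–Rényi graph. If $\gamma$ stays away from $1$, the bias of GNW does not vanish for nonconstant $f$. Theorem 4.3 gives the classical risk at bandwidth $h$, plus $e^{-D^c}$, even for $\gamma=D^{-c}\to0$.

**Remark 3 (Cost).** For given parameters satisfying the Filter assumptions, each edge is read at most once and there are at most $\Gamma^3\le D$ hops. The expected number of operations is $O(nD)$. No position or distance is estimated.

**Remark 4 (Limitations).** The exponent $c$ is small and we have not optimized it. Theorem 4.3 uses the uniform density and the Gaussian mixture form, and it only offers bandwidths at which the graph has edges. Theorem 2.1 does not cover linear estimators whose weights depend jointly on several neighbours of the target, such as those that count common neighbours or walks returning to the target.

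## 5 Appendix

### 5.1 Smooth functions of the averaging operator

**Lemma 5.1.** *Under the **Kernel assumptions**, every $F\in C^{d+3}[0,1]$ satisfies $\|F(T)\|\le C\|F\|_{C^{d+3}}$. If moreover $F(0)=0$ and $F$ is constant on $[\Phi(N),1]$ for some $N>0$, then*
$$\int|F(T)(x,z)|\,|x-z|^2\,dz\le CN^{-2}\|F\|_{C^{d+3}} .$$
*The constant depends only on $d$, and not on $\Pi$.*

*Proof.* We may assume $F(0)=0$ and $\|F\|_{C^{d+3}}\le1$.

We use the following fact. Let a multiplier on $\mathbb R^d$ be supported in $|\xi|\le2^{j+1}$, with derivatives of order $i\le d+3$ bounded by $A2^{-ij}$. By integration by parts, its inverse Fourier transform is at most $CA2^{jd}(1+2^j|y|)^{-d-3}$. After periodization, its kernel has norm at most $CA$ and absolute second moment at most $CA4^{-j}$.

Fix a smooth $\psi$ equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. Put $\psi_j(\xi)=\psi(2^{-j}\xi)$. Let $\Phi_{-1}=1$ and $\Phi_j=\Phi(2^j)$ for $j\ge0$, so that $\Phi_j$ decreases to $0$. By summation by parts, the multiplier of $F(T)$ on $\mathbb Z^d$ equals
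$$\sum_{j\ge-1}\big(F(\Phi_j)-F(\Phi_{j+1})\big)\psi_j+\sum_{j\ge0}\big(F(\Phi(|\xi|))-F(\Phi_j)\big)(\psi_j-\psi_{j-1}).$$
The coefficients of the first sum have absolute sum at most $1$.

For the second sum, put $A_j=\int\min(2^js,\,1/(2^js))\,d\Pi(s)$, so that $\sum_jA_j\le4$. Differentiate under the integral defining $\Phi$. On $2^{j-1}\le|\xi|\le2^{j+1}$, the derivatives of $\Phi(|\xi|)$ of order $1\le i\le d+3$ are at most $CA_j2^{-ij}$. By the chain rule, the $j$th term satisfies the fact above with $A=CA_j$. Summing proves the first claim.

Under the additional hypothesis, all terms with $2^{j+1}\le N$ vanish in both sums. This proves the second claim. □

### 5.2 Validation

The following is the usual hold-out argument; compare [7, Chapter 7].

**Lemma 5.2.** *Let $\hat f_1,\dots,\hat f_q$ take values in $[-1,1]$, and predict at a node from the training data and the edges joining that node to the training nodes. Select $\hat\jmath$ by least squares on $n_1$ further labelled nodes. Then*
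$$E(\hat f_{\hat\jmath}(X)-f(X))^2\le4\min_jE(\hat f_j(X)-f(X))^2+\frac{16\log q}{n_1}.$$

*Proof.* Condition on the training nodes. The validation nodes and the target, each with its edges to the training nodes, are then i.i.d. At one of them put
$$\Delta_j=\hat f_j-f,\qquad\mathcal R_j=E\Delta_j^2,\qquad L_j=\Delta_j^2-2\Delta_j\epsilon .$$
The selected index minimizes the empirical mean $\bar L_j$. Since $\Delta_j^2\le4$,
$$Ee^{-L_j/4}\le Ee^{-\Delta_j^2/8}\le e^{-\mathcal R_j/16}.$$
By Jensen's inequality, $E\max_jn_1(\mathcal R_j/16-\bar L_j/4)\le\log q$. Also $E\bar L_{\hat\jmath}\le\min_j\mathcal R_j$. Combine the two bounds and average over the training nodes. □
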